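\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\tilde\omega}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Spectral clustering of non-isotropic log-concave mixtures\\ at the low-degree sample threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations a polynomial-time method needs to cluster a mixture of $k$ log-concave distributions on $\R^n$ with unknown and unequal covariance matrices. The number $k$ is fixed, the weights are bounded below, and the means are separated by a large constant in the pooled Mahalanobis distance. We give a spectral algorithm that needs $n^k$ observations, up to logarithmic factors, and $n^2$ when the means form a well-conditioned simplex. For least favourable weights, these exponents match a lower bound for low-degree polynomial tests. When $k=2$ or the covariance matrices are comparable, the expected proportion of errors among $m$ observations is $O(\e^{-\rho}+m^{-10})$, where $\rho$ is the Anderson--Bahadur distance. The order $\e^{-\rho}$ cannot be improved even if the components are known.
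\end{abstract}

\noindent\textbf{MSC2020:} 62H30, 62H25, 68Q25.\\
\textbf{Keywords:} clustering, log-concave mixture, misclustering probability, sample complexity.

\section{Introduction}
Spectral methods cluster a sample by means of a few eigenvectors of a matrix computed from it. The simplest of them uses the sign of the first principal component score. It is cheap, but it measures separation in the Euclidean metric. Linear discriminant analysis measures it in the Mahalanobis metric and can be far more accurate, but it needs labels.

For isotropic Gaussian mixtures the two metrics agree, and spectral clustering has the optimal error exponent (L\"offler, Zhang and Zhou, 2021; Abbe, Fan and Wang, 2022). Non-isotropic mixtures were studied by Kannan, Salmasian and Vempala (2008), Chen and Zhang (2021), and Huang and Gu (2025), with Euclidean separation or well-conditioned covariances. Kawamoto, Goto and Tsukuda (2026) analyzed the sign rule for two Gaussians with general covariances, when the distance between the means dominates the largest standard deviation. They quantified its loss against the oracle linear rule, and noted that for unequal covariances even this oracle, due to Anderson and Bahadur (1962), is hard to describe.

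Affine-invariant methods avoid Euclidean separation, at the price of a larger sample. Brubaker and Vempala (2008) gave a polynomial-time method for two Gaussians, and for $k$ Gaussians whose means are well spread in $k-1$ directions. For two Gaussians with a common covariance in dimension $n$, Davis, D\'iaz and Wang (2021) reached the oracle exponent with about $n^2$ observations. They conjectured that no polynomial-time method needs fewer, although about $n$ suffice without computational limits. For $k$ Gaussians with arbitrary covariances, sum-of-squares methods use $n^{O(k)}$ observations (Bakshi et al., 2020; see Anderson et al., 2024), and statistical query algorithms have complexity $n^{\Omega(k)}$ (Diakonikolas, Kane and Stewart, 2017). Bakshi et al.\ (2024) treated some non-Gaussian families with quasi-polynomially many observations.

These bounds leave the exponent of $n$ undetermined. We show that, for fixed $k$, weights bounded below and a large constant pooled Mahalanobis separation, $n^k$ observations suffice up to logarithmic factors. The components may be any log-concave distributions, each with its own shape and covariance. More generally, $n^d$ observations suffice if every subset of the means can be projected onto at most $d$ points while keeping a fixed fraction of its diameter. A known Gaussian example shows that low-degree tests need the same exponent. In this sense, unequal covariances and unknown shapes cost nothing in the worst case. For two components, or comparable covariances, the method also attains asymptotically the margins of the Anderson--Bahadur oracle.

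Several ingredients come from earlier work. Whitening followed by recursive cuts at large gaps is due to Brubaker and Vempala (2008). The link between a Laplacian's bottom eigenspace and the components of a mixture appears in Schiebinger, Wainwright and Yu (2015), and its restriction to a finite space of test functions in Cabannes and Bach (2024). Kothari, Steinhardt and Steurer (2018) applied Poincar\'e inequalities to polynomials for clustering under Euclidean separation. Removing the diagonal terms from a product of wide random matrices is standard (Montanari and Sun, 2018; Abbe, Fan and Wang, 2022). The step that gives the sharp exponent is to pair polynomials of degree $d-1$, normalized in $L^2$, with polynomials of degree $d+1$, normalized by their gradients.

\section{Model and spectral clustering algorithm}
Let $k\ge2$, and let $\theta$ take the value $a\in\{1,\dots,k\}$ with probability $w_a\ge w>0$. Given $\theta=a$, the vector $X\in\R^n$ has a distribution $P_a$ with a log-concave density, mean $\mu_a$ and covariance matrix $\Sigma_a$. We observe $m$ independent copies of $X$. We write $\E_a$, $\Var_a$ and $\sd_a$ for the mean, variance and standard deviation under $P_a$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\cP_j$ is the space of polynomials on $\R^n$ of degree at most $j$.

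Put $W=\sum_aw_a\Sigma_a$ and $\sigma_a(u)=|\Sigma_a^{1/2}u|$. The pooled Mahalanobis distance and the Anderson--Bahadur distance are
\[
\Delta_{ab}=|W^{-1/2}(\mu_a-\mu_b)|,\qquad
\rho_{ab}=\max_{u\ne0}\frac{\ip{u,\mu_a-\mu_b}}{\sigma_a(u)+\sigma_b(u)} .
\]
Their minima over $a\ne b$ are $\Delta$ and $\rho$. Thus $\rho_{ab}$ is the largest margin, in standard deviations, that a hyperplane can have from both components. Let $\kappa$ be the least number with $W\preceq\kappa(\Sigma_a+\Sigma_b)$ for all $a\neq b$. Then $\kappa\ge w$ and
\begin{equation}\label{eq:compare}
\sqrt{w/2}\,\Delta_{ab}\le\rho_{ab}\le\sqrt\kappa\,\Delta_{ab}.
\end{equation}
If $k=2$, or if the $\Sigma_a$ are equal, then $\kappa\le1$, however ill-conditioned the matrices are.

For $S\subset\{1,\dots,k\}$ let $\diam S=\max_{a,b\in S}\Delta_{ab}$. For $d\in\{2,\dots,k\}$ and $\alpha\in(0,1]$, consider the following condition.
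\begin{itemize}
\item[$(\mathrm L_d)$] For every $S$ with at least two elements there is $u$ with $u^\top Wu=1$ such that the numbers $\ip{u,\mu_a}$, $a\in S$, take at most $d$ distinct values and have range at least $\alpha\diam S$.
\end{itemize}
Condition $(\mathrm L_k)$ \emph{always} holds with $\alpha=1$: project onto a diameter. Condition $(\mathrm L_2)$ holds if the means form a well-conditioned simplex, that is, if each has Mahalanobis distance at least $\alpha\max_{a,b}\Delta_{ab}$ from the affine hull of the others.

The algorithm takes $k$, $w$ and $d$ as inputs. Divide the sample into $(k-1)(2k+2)+1$ blocks of a common size $\ell$, taken as large as possible, and set
\[
\eps=(\log m)^{-4k},\qquad q=\lfloor w\ell/(20k)\rfloor,\qquad \zeta_0=0 .
\]
We start from the single cell $\R^n$ and split one cell in each round $t=1,\dots,k-1$. A round uses fresh blocks, numbered $0,\dots,2k+1$, and $\hE_s$ denotes the average over block $s$. Steps 1--3 are carried out for each current cell $K$.

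\begin{enumerate}
\item \emph{Two bases.} For $j<t$, put $\tau_j=\zeta_j^{4k+8}$ if $\zeta_j>\sqrt\eps$, and $\tau_j=0$ otherwise. Let $\omega(x)=1$ for $x\in K$, and $\omega(x)=\tau_j$ if $x$ was separated from $K$ in round $j$. Let $\Gamma$ be the pooled within-cell covariance matrix of block $0$, with divisor $\ell$. Let $Y$ be a column vector listing an orthonormal basis of $\cP_{d-1}$ for the inner product $\hE_0[\omega gg']$. Let $Z$ list an orthonormal basis of $\{h\in\cP_{d+1}:\hE_0[\omega h]=0\}$ for the inner product $\hE_0[\omega\,\nabla h^\top\Gamma\nabla h']$.

\item \emph{Eigenvectors.} For $s=1,\dots,2k$, compute
\[
A_s=\hE_s[\omega\,YZ^\top],\qquad M_s=\sum_{1\le r\le 2k,\ r\ne s}(A_sA_r^\top)(A_sA_r^\top)^\top .
\]
Let $H_s$ be spanned by $k$ leading eigenvectors of $M_s$, or by all of them if there are fewer. The \emph{candidates} for $K$ are the polynomials $\ip{v,Y}$, where $v$ runs over an $\eps$-net of size $O_k(\eps^{-k})$ in the unit sphere of each $H_s$.

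\item \emph{Scores.} For a candidate $g$, let $z_1\le\dots\le z_J$ be its values at the observations of block $2k+1$ that lie in $K$. The \emph{spacings} are the intervals $[z_{iq},z_{(i+1)q}]$, $1\le i\le\lfloor J/q\rfloor-2$. Let $L_1\ge L_2\ge\cdots$ be their lengths. The \emph{score} of $g$ is $L_{2k+1}/L_1$, with $0/0=1$. Its \emph{cut point} $z(g)$ is the midpoint of a longest spacing.

\item \emph{Split.} Choose the cell and candidate $g$ with the least score, and split that cell by the sign of $g_t=g-z(g)$. Let $\zeta_t$ be the larger of this score and $\zeta_{t-1}$.
\end{enumerate}

Number the final cells $1,\dots,k$. From the last block, compute the sample mean $\hat\mu_a$ and covariance $\hat\Sigma_a$ in cell $a$, with the cell count as divisor. Define $\hat\sigma_a$ and $\hat\rho_{ab}$ from these. For $a<b$ let $\hat u$ attain $\hat\rho_{ab}$, and put
\[
f_{ab}(x)=\ip{\hat u,x-\hat\mu_a}+\hat\rho_{ab}\hat\sigma_a(\hat u),\qquad
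f_{ba}(x)=-f_{ab}(x)=\ip{-\hat u,x-\hat\mu_b}+\hat\rho_{ab}\hat\sigma_b(\hat u).
\]
The rule is $\hat\theta(x)=a$ if $f_{ab}(x)>0$ for all $b\ne a$. It is arbitrary where no such $a$ exists. A cell for which one of Steps 1--3 is undefined is skipped in that round. If the algorithm cannot continue, its output is arbitrary.

Finding $\hat u$ is a convex problem. For the sample sizes below, all matrices have at most $m^2$ rows and columns, and the number of candidates is polylogarithmic in $m$. The running time in real arithmetic is therefore polynomial in $m$, with an exponent independent of $k$.

\section{Main result}
Let $\psi\ge1$ be such that, for every $a$ and every polynomial $h$,
\begin{equation}\label{eq:poincare}
\Var_a h\le\psi\,\E_a[\nabla h^\top\Sigma_a\nabla h].
\end{equation}
For Gaussian components $\psi=1$ works. For log-concave components, Klartag (2023) proved that $\psi$ may be taken of order $\log(n+1)$. The recent proof of the Kannan--Lov\'asz--Simonovits conjecture shows that $\psi$ may be taken to be an absolute constant (Bizeul, Klartag and Lehec, 2026, Theorem~1.1; see also Balasubramanian and Kasiviswanathan, 2026). Our statements about constant separation use that result.

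\begin{thm}\label{thm:main}
There are positive constants $C_0$, $C$ and $c$, depending only on $k$, $w$ and $\alpha$, with the following property. Suppose that $(\mathrm L_d)$ holds, which is no restriction if $d=k$, and that $m\ge3$,
\begin{equation}\label{eq:assume}
\Delta\ge C_0\psi,\qquad m\ge C_0\,n^d(\log m)^{C_0}.
\end{equation}
Define
\[
\delta=\Delta^{-3}+m^{-1/20},\qquad
r_{ab}=\max\bigl\{c\Delta_{ab},\ (1-C\sqrt\kappa\,\delta)\rho_{ab}\bigr\}.
\]
Then, with probability at least $1-Cm^{-10}$ and after renumbering the cells,
\begin{equation}\label{eq:margin}
\E_af_{ab}\ge r_{ab}\sd_a(f_{ab})\qquad\text{for all }a\ne b .
\end{equation}
On this event, $P_a(\hat\theta\ne a)\le\sum_{b\ne a}\e^{1-r_{ab}}$ for every $a$. If $P_a$ is Gaussian, then $P_a(\hat\theta\ne a)\le\sum_{b\ne a}\Phi(-r_{ab})$, where $\Phi$ is the standard normal distribution function.
\end{thm}

\begin{rem}
The exponent arises as follows. If an affine function $f$ is close to $\pm1$ on two components, then $f^3/3-f$ separates them and has a small gradient on both. By \eqref{eq:poincare}, every function with a small gradient is nearly constant on each component. With $d$ levels, the analogous polynomial has degree $d+1$, and a direct search for it would involve $n^{d+1}$ coefficients. However, its derivatives have degree $d$, and on the data it nearly agrees with a polynomial of degree $d-1$. Step 2 looks for the latter, at the cost $\sqrt{n^{d-1}n^{d+1}}=n^d$.
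\end{rem}

To label the observations themselves, divide them into three parts of nearly equal size. Build one rule from the first part and another from the second. Permute the labels of the second rule to maximize agreement with the first on the third part. Then label the first part by the second rule, and the rest by the first rule. Let $\mathcal L$ be the proportion of wrong labels, minimized over permutations of the labels.

\begin{cor}\label{cor:main}
Fix $k$, $w$ and $\alpha$. Assume $(\mathrm L_d)$ and \eqref{eq:assume}, with a larger $C_0$.
\begin{enumerate}
\item[(i)] We have $\E\mathcal L\le C(\e^{-c\Delta}+m^{-10})$.
\item[(ii)] If $\kappa$ is bounded, then $\E\mathcal L=O(\e^{-\rho}+m^{-10})$. Hence all observations are correctly clustered with probability tending to one if $m\to\infty$ and $\rho-\log m\to\infty$.
\item[(iii)] If $\kappa$ is bounded, the components are Gaussian, and $m,\rho\to\infty$, then
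\[
\E\mathcal L\le(k-1+o(1))\,\Phi(-\rho)+O(m^{-10}).
\]
\end{enumerate}
\end{cor}

\begin{rem}
The order $\e^{-\rho}$ and the threshold $\log m$ are optimal over log-concave mixtures. Take $k=2$ with equal weights. Let the first coordinate be $\pm(E-1-\rho)$ with $E$ standard exponential, and let the others be independent standard normal variables. The Anderson--Bahadur distance is $\rho$, and the Bayes error is $\pi_0=\e^{-1-\rho}(1-\e^{-1-\rho})$. Any method recovers the partition with probability at most $2(1-\pi_0)^m$, which tends to zero if $\log m-\rho\to\infty$.
\end{rem}

We next consider the sample size. Let $t_a$ and $w_a$, $a=1,\dots,d$, be the nodes and weights of the Gauss--Hermite rule, which has the same moments as $\mathcal N(0,1)$ up to order $2d-1$. For $\sigma\in(0,1/2]$ and a unit vector $v$, put
\[
Q_v=\sum_{a=1}^dw_a\,\mathcal N\bigl(\sqrt{1-\sigma^2}\,t_av,\ I-(1-\sigma^2)vv^\top\bigr).
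\]
This mixture has $k=d$, $\kappa=1/2$, and $\Delta$ of order $1/\sigma$. Under $\mathbb Q_1$, draw $v$ uniformly and then $m$ observations from $Q_v$. Under $\mathbb Q_0$, draw them from $\mathcal N(0,I)$. The example is due to Diakonikolas, Kane and Stewart (2017), and bounds of the following kind are known (Mao and Wein, 2021; Dudeja and Hsu, 2024). We include a proof to display the exponent.

\begin{prop}\label{prop:lower}
There are $C,c>0$, depending only on $d$, such that the following hold.
\begin{enumerate}
\item[(i)] Every polynomial $F$ of degree at most $D\le n/4$ in the observations satisfies
\[
(\E_{\mathbb Q_1}F-\E_{\mathbb Q_0}F)^2\le\bigl(\exp\{Cm(D/n)^d\}-1\bigr)\Var_{\mathbb Q_0}F .
\]
\item[(ii)] Let $\sigma\le c$ and $m/n\to\infty$. Any clustering method with $\mathbb Q_1(\mathcal L\le c)\to1$ yields a consistent test of $\mathbb Q_0$ against $\mathbb Q_1$, at polynomial extra cost.
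\end{enumerate}
\end{prop}

\begin{rem}
Thus, if $n\ll m\le n^{d-x}$ with $x>0$, clustering would solve a testing problem in which no polynomial of degree $o(n^{x/d})$ separates the hypotheses. This extends to $k>d$. Append $k-d$ standard normal coordinates, and add simulated components $\mathcal N(\sigma^{-1}e_i,\sigma^2I)$ of weight $1/k$, where the $e_i$ are the new coordinate vectors. This needs no knowledge of $v$. All $\Delta_{ab}$ are then of order $1/\sigma$, and $(\mathrm L_d)$ holds with $\alpha$ depending only on $k$.

A low-degree bound is evidence of hardness, not a proof of it for all algorithms. For instance, lattice methods evade it when $\sigma$ is exponentially small (Zadik et al., 2022). It also concerns particular weights. For equally weighted Gaussians with a common covariance, $n^{O(\log k)}$ observations suffice (Anderson et al., 2024).
\end{rem}

We close this section with the model of Kawamoto, Goto and Tsukuda (2026), which has two equally weighted Gaussians with means $\pm\mu$. With $\eta=|\mu|^2/\max_a\|\Sigma_a\|$, their exact recovery result requires
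\[
\eta\gg\max\{n/\sqrt m,\ n^{1/3},\ \log m\}.
\]
By Corollary~\ref{cor:main}(iii), it is enough that $\rho^2\ge2\log m$ and $m\ge C_0n^2(\log m)^{C_0}$. Here $\rho^2\ge\eta$, and $\rho^2/\eta$ can be arbitrarily large. For equal covariances, $\Phi(-\rho)=\Phi(-\sqrt{\mu^\top\Sigma^{-1}\mu})$ is the oracle error with which they compare the sign rule. Their result allows $m\ll n^2$, whereas ours does not. Proposition~\ref{prop:lower} indicates that this loss is unavoidable once no condition is placed on $\eta$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
The algorithm commutes with invertible affine maps, up to the choice of bases and nets, and the proof holds for every such choice. We therefore assume $W=I$, so that $\Sigma_a\preceq I/w$. The constants $C,c>0$ depend only on $k,w,\alpha$ and may change from line to line. We choose $C_0$ last, so that $1/\Delta$, $\eps$ and $\delta$ are as small as needed. ``With high probability'' means with probability at least $1-Cm^{-10}$, conditionally on the blocks already used.

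We use the following facts on log-concave distributions. For $1\le j\le k+1$, nonzero $g\in\cP_j$, $p\ge2$ and $x>0$,
\begin{equation}\label{eq:cw}
(\E_a|g|^p)^{1/p}\le Cp^j(\E_ag^2)^{1/2},\qquad
P_a\bigl(|g|\le x(\E_ag^2)^{1/2}\bigr)\le Cx^{1/j}
\end{equation}
(Carbery and Wright, 2001, Theorems 7 and 8). By the Markov and Cauchy--Schwarz inequalities, the first bound gives, for every Borel set $B$,
\begin{equation}\label{eq:tail}
P_a\bigl(|g|\ge x(\E_ag^2)^{1/2}\bigr)\le C\exp(-cx^{1/j}),\qquad
\E_a[1_Bg^2]\le CP_a(B)^{1/2}\,\E_ag^2 .
\end{equation}
Also, a real log-concave variable with mean $0$ and variance $1$ exceeds $x$ in absolute value with probability at most $\e^{1-x}$ (Lov\'asz and Vempala, 2007, Section~5).

We prove the following statement by induction on $t$.
\begin{itemize}
\item[$(\mathrm H_t)$] Starting from the single group $\{1,\dots,k\}$, each round $j<t$ divides the group attached to the split cell into two nonempty groups, according to the sign of $\E_ag_j$. These are attached to the two new cells with the corresponding signs. If $R_j$ is the largest diameter of a group at the start of round $j$, then for $j<t$ and every $a$ in the group divided in round $j$,
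\begin{equation}\label{eq:H}
\zeta_j\le C(R_j^{-1/2}+\eps),\qquad
P_a(g_j\cdot\E_ag_j\le0)\le C\exp(-c\,\zeta_j^{-1/k}).
\end{equation}
\end{itemize}
The $R_j$ are nonincreasing, and $R_j\ge\Delta$ for $j\le k-1$. Write $K_S$ for the cell of a current group $S$. If $a\notin S$ was separated from $S$ in round $j$, then $(\mathrm H_t)$ implies
\begin{equation}\label{eq:confusion}
P_a(K_S)\le C\exp(-cR_j^{1/(2k)})+Cm^{-20},\qquad \max_{b\in S}|\mu_a-\mu_b|\le R_j .
\end{equation}
In particular, each component gives probability at least $1-C\delta^4$ to its own cell.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement $(\mathrm H_1)$ is trivial. Assume $(\mathrm H_t)$ with $t\le k-1$, and put $\gamma=R_t^{-1/2}+\eps$. By Lemmas~\ref{lem:key} and~\ref{lem:score}(i) below, with high probability some candidate has score at most $C\gamma$. The selected score is then at most $C\gamma$. So is $\zeta_t$, since the $R_j$ are nonincreasing. Lemma~\ref{lem:score}(ii) shows that the selected group is divided into two nonempty groups, and that $\sd_a(g_t)\le C\zeta_t|\E_ag_t|$ for each of its members. Now \eqref{eq:tail} gives $(\mathrm H_{t+1})$.

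Hence $(\mathrm H_k)$ holds with high probability. All groups are then singletons, and we number the cells accordingly. Let $\hE$ be the average over the last block. Fix $a$, and let $G$ and $B$ be the indicators of $\{X\in K_{\{a\}},\theta=a\}$ and $\{X\in K_{\{a\}},\theta\ne a\}$. We work on the event of Lemma~\ref{lem:cells} below. There $\pi:=\hE[G+B]$ satisfies $|\pi-w_a|\le C\delta^2$. For $u\in\R^n$ and $f(x)=\ip{u,x-\hat\mu_a}$, the lemma gives
\begin{align*}
\pi\hat\sigma_a(u)^2&\ge\hE[Gf^2]\ge(w_a-C\delta^2)\,\E_af^2\ge(w_a-C\delta^2)\,\sigma_a(u)^2,\\
\pi\hat\sigma_a(u)^2&\le\hE[(G+B)\ip{u,X-\mu_a}^2]\le(w_a+C\delta^2)\,\sigma_a(u)^2+C\delta^2|u|^2 .
\end{align*}
Moreover, $|\hE[Gf]|=|\hE[Bf]|\le C\delta\hat\sigma_a(u)$ by the Cauchy--Schwarz inequality. Polarizing \eqref{eq:good} gives $|\hE[Gf]-w_a\E_af|\le C\delta^2(\E_af^2)^{1/2}$. Altogether, for all $u$,
\begin{equation}\label{eq:refit}
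|\ip{u,\hat\mu_a-\mu_a}|\le C\delta\hat\sigma_a(u),\qquad
(1-C\delta)\sigma_a(u)\le\hat\sigma_a(u)\le\sigma_a(u)+C\delta|u| .
\end{equation}
Therefore, whenever $\ip{u,\mu_a-\mu_b}>0$,
\[
\hat\rho_{ab}\ge\frac{\ip{u,\mu_a-\mu_b}}{\sigma_a(u)+\sigma_b(u)+C\delta|u|}-C\delta .
\]
The choice $u=\mu_a-\mu_b$ gives $\hat\rho_{ab}\ge c\Delta_{ab}\ge1$. Choosing $u$ to attain $\rho_{ab}$, and using $|u|\le\sqrt\kappa(\sigma_a(u)+\sigma_b(u))$, gives $\hat\rho_{ab}\ge(1-C\sqrt\kappa\,\delta)\rho_{ab}$. Finally, by \eqref{eq:refit},
\[
\E_af_{ab}\ge(\hat\rho_{ab}-C\delta)\,\hat\sigma_a(\hat u)\ge(1-C\delta)\,\hat\rho_{ab}\sd_a(f_{ab}).
\]
This proves \eqref{eq:margin}. The error bounds follow from $P_a(\hat\theta\neq a)\le\sum_{b\ne a}P_a(f_{ab}\le0)$, since $f_{ab}(X)$ is log-concave under $P_a$, and Gaussian if $P_a$ is.
\end{proof}

It remains to prove the lemmas. For a random vector $U$ that is a function of $(X,\theta)$, let $[U]$ be the least number such that, for all unit $u$ and all $p\ge2$,
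\[
\|\ip{u,U}\|_{L^2}\le[U],\qquad \|\ip{u,U}\|_{L^p}\le(p\log m)^{4k(k+2)}[U].
\]
Note that $\|\E UV^\top\|\le[U][V]$, and that $[BU]\le\|B\|[U]$ for a fixed matrix $B$.

\begin{lem}\label{lem:conc}
There is $\lambda=(\log m)^{C}$ with the following property. Let $U$ and $V$ have dimensions $n_1,n_2\le m^2$, and let $\hE$ be the average over a fresh block. With high probability,
\[
\|\hE UV^\top-\E UV^\top\|\le\lambda[U][V]\Bigl(\sqrt{\frac{n_1+n_2}{m}}+\frac{\sqrt{n_1n_2}}{m}\Bigr).
\]
\end{lem}

\begin{proof}
We may take $[U]=[V]=1$. Minkowski's inequality gives $\|\,|U|\,\|_{L^p}\le(p\log m)^{4k(k+2)}\sqrt{n_1}$, and likewise for $V$. Take $p=40\log m$ and $T=\e(p\log m)^{4k(k+2)}$. The event $\{|U|\le T\sqrt{n_1},\ |V|\le T\sqrt{n_2}\}$ fails with probability at most $2m^{-40}$. With high probability, truncating $UV^\top$ to this event changes no term of the average. By H\"older's inequality, it changes the mean by at most $2T^2\sqrt{n_1n_2}\,m^{-20}$. The truncated matrix $F$ satisfies
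\[
\|F\|\le T^2\sqrt{n_1n_2},\qquad\|\E FF^\top\|\le T^2n_2,\qquad\|\E F^\top F\|\le T^2n_1 .
\]
The matrix Bernstein inequality (Tropp, 2012, Theorem~1.6) bounds the deviation of its average, with high probability, by $CT\sqrt{(n_1+n_2)\log m/\ell}+CT^2\sqrt{n_1n_2}\log m/\ell$. Since $\ell\ge cm$, the lemma follows.
\end{proof}

By \eqref{eq:assume}, we may assume for any prescribed constant $c$ that
\begin{equation}\label{eq:size}
\lambda^2\sqrt{n^d/m}\le c\,\eps .
\end{equation}

\begin{lem}\label{lem:cells}
Assume $(\mathrm H_t)$, and let $\hE$ be the average over a fresh block. With high probability, for every group $S$, every $b\in S$, every affine $f$ and every unit $u$,
\begin{align}
\bigl|\hE[1\{X\in K_S,\theta=b\}f^2]-w_b\E_bf^2\bigr|&\le C\delta^2\,\E_bf^2,\label{eq:good}\\
\hE\bigl[1\{X\in K_S,\theta\notin S\}(1+\ip{u,X-\mu_b}^2)\bigr]&\le C\delta^2.\label{eq:bad}
\end{align}
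If $t\le k-1$, the pooled within-cell covariance matrix of the block then satisfies $I/2\preceq\Gamma\preceq CR_t^2I$.
\end{lem}

\begin{proof}
For each $a$ and $S$, apply Lemma~\ref{lem:conc} to
\[
U=V=1\{X\in K_S,\theta=a\}\bigl(1,\ \Sigma_a^{-1/2}(X-\mu_a)\bigr).
\]
Here $[U]\le C$ by \eqref{eq:cw}, and $n\le\sqrt m$. So for all affine $f$,
\begin{equation}\label{eq:affine}
\bigl|\hE[1\{X\in K_S,\theta=a\}f^2]-w_a\E_a[1_{K_S}f^2]\bigr|\le m^{-1/5}\,\E_af^2 .
\end{equation}
For $a=b$, this gives \eqref{eq:good}, by \eqref{eq:tail} and $P_b(K_S^c)\le C\delta^4$.

Let $a\notin S$ be separated from $S$ in round $j$. If $R_j>m^{1/20}$, then $P_a(K_S)\le Cm^{-20}$ by \eqref{eq:confusion}, so with high probability no observation from $P_a$ lies in $K_S$. If $R_j\le m^{1/20}$, then \eqref{eq:affine}, \eqref{eq:tail} and \eqref{eq:confusion} bound the contribution of $a$ to \eqref{eq:bad} by
\[
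CR_j^2\bigl(P_a(K_S)^{1/2}+m^{-1/5}\bigr)\le C(R_j^{-6}+m^{-1/10})\le C\delta^2 .
\]

Finally, $u^\top\Gamma u=\sum_S\min_{x\in\R}\hE[1_{K_S}(\ip{u,X}-x)^2]$. By \eqref{eq:good}, this is at least $\sum_b(w_b-C\delta^2)\sigma_b(u)^2\ge1/2$. Taking $x=\ip{u,\mu_b}$ for some $b\in S$ gives the upper bound.
\end{proof}

The next lemma is deterministic. It places no upper bound on $\|A_s\Pi\|$. This matters because higher moments may separate some components far more strongly than their means do.

\begin{lem}\label{lem:algebra}
Let $A_1,\dots,A_{2k}$ be matrices of equal size, and define $H_s$ as in Step 2. Let $\Pi$ be an orthogonal projection of rank at most $k$ with $\|A_s(I-\Pi)A_r^\top\|\le x$ for all $r\ne s$. Then for some $s$, the orthogonal projection $O$ onto $H_s^\perp$ satisfies $\|OA_s\Pi\|^2\le2\sqrt{2k}\,x$.
\end{lem}

\begin{proof}
Put $B_r=A_r\Pi$ and $G=\sum_rB_r^\top B_r$, with pseudo-inverse $G^+$. The $2k$ nonnegative numbers $\operatorname{tr}(G^+B_s^\top B_s)$ sum to $\operatorname{rank}G\le k$, so one of them is at most $1/2$. For that $s$ we have $B_s^\top B_s\preceq G/2$, that is,
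\begin{equation}\label{eq:dominate}
B_s^\top B_s\preceq\sum_{r\ne s}B_r^\top B_r .
\end{equation}
Let $T$ be the block row with blocks $A_sA_r^\top$, $r\ne s$, and let $T_0$ be the block row with blocks $B_sB_r^\top$. Then $M_s=TT^\top$, $\|T-T_0\|\le\sqrt{2k}\,x$, and $T_0$ has rank at most $k$. The norm $\|OT\|$ is the $(k+1)$th singular value of $T$, or zero, so it is at most $\sqrt{2k}\,x$. Hence $\|OT_0\|\le2\sqrt{2k}\,x$. By \eqref{eq:dominate}, $(B_sB_s^\top)^2\preceq T_0T_0^\top$, and therefore
\[
\|OB_s\|^2=\|OB_sB_s^\top O\|\le\|OB_sB_s^\top\|\le\|OT_0\|. \qedhere
\]
\end{proof}

We now come to the main step.

\begin{lem}\label{lem:key}
Assume $(\mathrm H_t)$ with $t\le k-1$. Let $S$ be a group of diameter $R=R_t$, and put $\gamma=R^{-1/2}+\eps$. With high probability, some candidate $g$ for $K_S$ satisfies
\[
\max_{a\in S}\sd_a(g)\le C\gamma,\qquad \max_{a,b\in S}|\E_ag-\E_bg|\ge c .
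\]
\end{lem}

\begin{proof}
\emph{(a) The weights.} Put $\nu_a=1$ for $a\in S$, and $\nu_a=\tau_j$ if $a$ was separated from $S$ in round $j$. Thus $\omega=\nu_a$ on the cell of $a$. We have $\tau_1\le\tau_2\le\dots\le1$. So for $a\notin S$, the inequality $\omega(x)>\nu_a$ forces $x$ to lie on the side of $S$ in split $j$. By \eqref{eq:H},
\[
P_a(\omega>\nu_a)\le C\exp(-c\,\zeta_j^{-1/k})\le
\begin{cases}C\nu_a^2,&\nu_a>0,\\ Cm^{-20},&\nu_a=0.\end{cases}
\]
Hence, with high probability, $\omega(X)$ equals $\tw:=\omega(X)1\{\nu_\theta>0\}$ at every observation of this round. We replace $\omega$ by $\tw$ in all averages.

By \eqref{eq:tail}, $\E_a[\tw g^2]\le C\nu_a\E_ag^2$ for $g\in\cP_{d+1}$. Restricting to the cell of $a$ and using \eqref{eq:tail} again gives $\E_a[\tw g^2]\ge\nu_a\E_ag^2/2$. Writing $\|g\|_\omega^2=\E[\tw|g|^2]$, also for vector-valued $g$, we obtain
\begin{equation}\label{eq:norm}
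c\sum_a\nu_a\E_ag^2\le\|g\|_\omega^2\le C\sum_a\nu_a\E_ag^2\qquad(g\in\cP_{d+1}).
\end{equation}
A positive $\nu_a$ satisfies $\nu_a^{-1/2}\le\eps^{-(k+2)}=(\log m)^{4k(k+2)}$. So \eqref{eq:cw} and \eqref{eq:norm} show that
\begin{equation}\label{eq:bracket}
[\sqrt{\tw}\,F]\le C\max_{|u|=1}\|\ip{u,F}\|_\omega
\end{equation}
for every vector $F$ with entries in $\cP_{d+1}$.

\emph{(b) Two test polynomials.} By $(\mathrm L_d)$, there is an affine $f$ with $|\nabla f|\le1/(\alpha R)$ such that the numbers $\xi_a=f(\mu_a)$, $a\in S$, take at most $d$ values, the least being $0$ and the greatest $1$. Let $\varphi$ be the monic polynomial with these values as its roots, all simple. Let $\chi(x)=\int_0^x\varphi$, and let $\chi_0$ be the remainder of $\chi$ on division by $\varphi$. All three polynomials have coefficients bounded by $C$. Define
\[
h^*=\chi(f)\in\cP_{d+1},\qquad g^*=\chi_0(f)\in\cP_{d-1}.
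\]
Two consecutive roots of $\varphi$ are at least $1/k$ apart. Between them $\varphi$ has constant sign, and $|\varphi|\ge(4k)^{-k}$ on the middle half. Therefore
\begin{equation}\label{eq:gap}
\max_{a,b\in S}|\chi(\xi_a)-\chi(\xi_b)|\ge c .
\end{equation}
For $a\in S$, the polynomials $\varphi$, $\chi-\chi_0$ and $\chi_0-\chi(\xi_a)$ vanish at $\xi_a$, and $\sd_a(f)\le C/R$. By \eqref{eq:cw},
\begin{equation}\label{eq:inside}
\E_a\bigl[\varphi(f)^2+(h^*-g^*)^2+(g^*-\chi(\xi_a))^2\bigr]\le CR^{-2}.
\end{equation}
Now let $a\notin S$ have $\nu_a=\tau_j>0$. Then $\zeta_j>\sqrt\eps$, so \eqref{eq:H} gives $\zeta_j\le CR_j^{-1/2}$ and $\nu_a\le CR_j^{-2k-4}$. Also $\E_af^2\le CR_j^2$. Since $R_j\ge R$,
\[
\nu_a\E_a\bigl[\varphi(f)^2+(h^*)^2+(g^*)^2\bigr]\le CR_j^{-2k-4}R_j^{2k+2}\le CR^{-2}.
\]
As $\nabla h^*=\varphi(f)\nabla f$, we conclude that
\begin{equation}\label{eq:test}
\|h^*\|_\omega\le C,\qquad\|h^*-g^*\|_\omega\le C/R,\qquad\|\nabla h^*\|_\omega\le C/R^2 .
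\end{equation}

\emph{(c) Block $0$.} Apply Lemma~\ref{lem:conc} with $U=V$ equal to $\sqrt{\tw}$ times a $\|\cdot\|_\omega$-orthonormal basis of $\cP_d$, and again with $U=V=\sqrt{\tw}\,h^*$. Since $\dim\cP_d\le Cn^d$, \eqref{eq:size} and \eqref{eq:bracket} give, with high probability,
\begin{equation}\label{eq:isometry}
\bigl|\hE_0[\tw g^2]-\|g\|_\omega^2\bigr|\le\eps\|g\|_\omega^2\quad(g\in\cP_d),\qquad \hE_0[\tw(h^*)^2]\le C .
\end{equation}
The partial derivatives of any $h\in\cP_{d+1}$ lie in $\cP_d$. Together with Lemma~\ref{lem:cells}, this yields
\begin{equation}\label{eq:energy}
\tfrac14\|\nabla h\|_\omega^2\le\hE_0[\tw\,\nabla h^\top\Gamma\nabla h]\le CR^2\|\nabla h\|_\omega^2\qquad(h\in\cP_{d+1}).
\end{equation}
We condition on block $0$ and assume these bounds. The bases $Y$ and $Z$ then exist, with lengths $N_-\le Cn^{d-1}$ and $N_+\le Cn^{d+1}$. The vector $U=\sqrt{\tw}\,Y$ satisfies $[U]\le C$ and $\|\E UU^\top-I\|\le2\eps$.

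Let $x_0=\hE_0[\tw h^*]/\hE_0[\tw]$. By \eqref{eq:norm} and \eqref{eq:isometry}, $|x_0|\le C$. By \eqref{eq:test}--\eqref{eq:energy}, we can write
\[
h^*-x_0=\ip{\beta,Z},\quad g^*-x_0=\ip{v^*,Y},\qquad\text{with }|\beta|\le C/R,\quad|v^*|\le C .
\]
By \eqref{eq:gap} and \eqref{eq:inside}, we also have $|v^*|\ge c$.

\emph{(d) The noise.} Let $\Pi$ project orthogonally onto the span of $\E_1Z,\dots,\E_kZ$, and put $V=\sqrt{\tw}\,(I-\Pi)Z$. For a unit $u$, the polynomial $h=\ip{u,(I-\Pi)Z}$ has mean zero under every $P_a$, and $\|\nabla h\|_\omega\le2$ by \eqref{eq:energy}. Hence \eqref{eq:poincare} and \eqref{eq:norm} give
\[
\|h\|_\omega^2\le C\sum_a\nu_a\Var_ah\le C\psi\sum_a\nu_a\E_a|\nabla h|^2\le C\psi .
\]
Thus $[V]\le C\sqrt\psi$. Put $F_s=A_s(I-\Pi)=\hE_s[UV^\top]$ and $\bar F=\E UV^\top$, so that $\|\bar F\|\le C\sqrt\psi$. Applying Lemma~\ref{lem:conc} on block $r$ to the pairs $(U,V)$, $(U,\bar FV)$ and $(U,\ip{\beta,V})$ gives, with high probability,
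\begin{equation}\label{eq:noise}
\|F_r\|\le C\lambda\sqrt\psi\,\bigl(1+\sqrt{N_+/m}\bigr),\qquad\|F_r\bar F^\top\|\le C\psi,\qquad|F_r\beta|\le C\sqrt\psi\,|\beta| .
\end{equation}
For $s\ne r$, condition on block $r$ and apply the lemma on block $s$ to $(U,F_rV)$. Both vectors have dimension $N_-$, so with high probability
\[
\|F_sF_r^\top-\bar FF_r^\top\|\le C\lambda\sqrt\psi\,\|F_r\|\sqrt{\frac{N_-}m}
\le C\psi\lambda^2\Bigl(\sqrt{\frac{N_-}{m}}+\frac{\sqrt{N_-N_+}}{m}\Bigr)\le C\psi .
\]
The last step uses $\sqrt{N_-N_+}\le Cn^d$ and \eqref{eq:size}. Thus $\|A_s(I-\Pi)A_r^\top\|=\|F_sF_r^\top\|\le C\psi$ for all $r\ne s$.

\emph{(e) The signal.} Apply Lemma~\ref{lem:conc} to $U$ and the scalar $\sqrt{\tw}\,(h^*-x_0)$. With high probability, each $A_s\beta$ is within $C\eps$ of
\[
\E[\tw\,Y(h^*-x_0)]=\E[UU^\top]v^*+\E[\tw\,Y(h^*-g^*)] .
\]
By \eqref{eq:test}, it follows that $|A_s\beta-v^*|\le C(\eps+1/R)$ for every $s$. Take $s$ and $O$ from Lemma~\ref{lem:algebra}. Using \eqref{eq:noise} and $\psi\le R$, we get
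\[
|Ov^*|\le|v^*-A_s\beta|+\|OA_s\Pi\|\,|\beta|+|F_s\beta|\le C\bigl(\eps+\sqrt\psi/R\bigr)\le C\gamma .
\]
So there are a net point $v\in H_s$ and a number $y\in[c,C]$ with $|yv-v^*|\le C\gamma$. The candidate $g=\ip{v,Y}$ satisfies $\|yg-(g^*-x_0)\|_\omega\le C\gamma$. The lemma now follows from \eqref{eq:norm}, \eqref{eq:gap} and \eqref{eq:inside}.
\end{proof}

The last lemma shows that the score recognizes such a candidate, and that any candidate with a small score gives a valid split.

\begin{lem}\label{lem:score}
Assume $(\mathrm H_t)$ with $t\le k-1$. With high probability, the following hold for every group $S$ and every nonconstant candidate $g$ for $K_S$. Write $\sigma=\max_{a\in S}\sd_a(g)$ and $D=\max_{a,b\in S}|\E_ag-\E_bg|$, and let $\zeta$ be the score of $g$.
\begin{enumerate}
\item[(i)] If $\sigma\le cD$, then $\zeta\le C\sigma/D$.
\item[(ii)] If $\zeta\le c$, then $\sigma\le C\zeta\,|\E_ag-z(g)|$ for all $a\in S$, and the numbers $\E_ag-z(g)$, $a\in S$, take both signs.
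\end{enumerate}
\end{lem}

\begin{proof}
The candidates are polylogarithmic in number and independent of block $2k+1$. Consider the events $\{\theta=a,g(X)\in I\}$ and $\{\theta=a,X\in K_S\}$, for all $a$, $S$, candidates $g$ and intervals $I$. By the Dvoretzky--Kiefer--Wolfowitz and Hoeffding inequalities, with high probability all their frequencies in this block are within $\ell^{-1/4}$ of their probabilities.

Each $a\in S$ then has at least $w\ell/2\ge10kq$ observations in $K_S$. Let $I_a$ be the closed interval with centre $\E_ag$ and radius $C_1\sigma$, where $C_1^2=100k/w$. Call an observation in $K_S$ \emph{regular} if $\theta\in S$ and $g(X)\in I_\theta$. By Chebyshev's inequality and \eqref{eq:confusion}, the number of irregular observations in $K_S$ is at most
\[
\bigl(w/(100k)+C\delta^4+C\ell^{-1/4}\bigr)\ell<q .
\]
There are at most $\ell/q\le C$ spacings. Fewer than $q$ values lie below all of them, and fewer than $2q$ lie above.

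(i) Every spacing contains a regular value, so it meets some $I_a$. For each $a$, at most one spacing that meets $I_a$ extends beyond its left end, and at most one beyond its right end. All but $2k$ spacings are therefore contained in some $I_a$, and $L_{2k+1}\le2C_1\sigma$. Each $I_a$ contains more than $2q$ values, so it meets the union of the spacings. That union is an interval, and so has length at least $D-2C_1\sigma\ge D/2$. Hence $L_1\ge cD$.

(ii) At most $(2k+3)q\le w\ell/5$ values lie outside the spacings of length at most $L_{2k+1}$. So for each $a\in S$, one of these short spacings contains at least $c\ell$ values from component $a$. Its probability under $P_a$ is then at least $c$. Apply the second bound in \eqref{eq:cw} to $g$ minus the midpoint of this spacing. It gives $\sd_a(g)\le CL_{2k+1}$, and hence $\sigma\le C\zeta L_1$. For small $\zeta$ we thus have $C_1\sigma\le L_1/4$.

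The interior of the longest spacing contains fewer than $q$ values, so it contains no $I_a$. Therefore $|\E_ag-z(g)|\ge L_1/2-C_1\sigma\ge L_1/4$, which proves the first claim. On each side of $z(g)$, at least $q$ values lie at distance at least $L_1/2$. One of them is regular, and the mean of its component lies on the same side.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
With high probability, both rules satisfy Theorem~\ref{thm:main}. For large $C_0$, each then errs with probability at most $w/10$ on every component. With the correct alignment the two rules disagree with probability at most $w/5$, and with any other alignment with probability at least $4w/5$. By Hoeffding's inequality, the correct alignment is chosen with high probability. Every observation is labelled by a rule built without it, so
\[
\E\mathcal L\le(k-1)\e^{1-r}+Cm^{-10},\qquad r=\max\{c\Delta,\ (1-C\sqrt\kappa\,\delta)\rho\}.
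\]
For Gaussian components, $\e^{1-r}$ may be replaced by $\Phi(-r)$. This proves (i).

If $\kappa$ is bounded, then $\rho$ and $\Delta$ are of the same order by \eqref{eq:compare}. When $\rho\le m^{1/20}$, we have $\delta\rho=O(1)$ and $r\ge\rho-O(1)$. Otherwise $\e^{-c\Delta}=O(m^{-10})$. Since $\mathbb P(\mathcal L>0)\le m\E\mathcal L$, this proves (ii).

For (iii), if $\rho>\log m$, then $\Phi(-c\Delta)=O(m^{-10})$. If $\rho\le\log m$, then $\delta\rho^2\to0$. The derivative of $-\log\Phi(-x)$ is at most $x+1$ for $x\ge0$, so $\Phi(-r)\le(1+o(1))\Phi(-\rho)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
(i) Let $h_j$ be the orthonormal Hermite polynomials. The density of $Q_v$ with respect to $\mathcal N(0,I)$ is $\sum_jb_jh_j(\ip{v,x})$, where
\[
b_j=(1-\sigma^2)^{j/2}\sum_aw_ah_j(t_a).
\]
We have $b_0=1$ and $b_j=0$ for $1\le j<2d$. Cram\'er's inequality $|h_j(t)|\le2\e^{t^2/4}$ gives $|b_j|\le C$. For standard normal $X$, the expectation $\E[h_i(\ip{v,X})h_j(\ip{v',X})]$ equals $\ip{v,v'}^j$ if $i=j$, and zero otherwise. For independent uniform $v,v'$ and $j\le D$, we have $0\le\E\ip{v,v'}^j\le(D/n)^{j/2}$. Hence the projection of $d\mathbb Q_1/d\mathbb Q_0$ onto polynomials of degree at most $D$ has squared norm
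\[
\sum_{j_1+\dots+j_m\le D}\Bigl(\prod_{i=1}^m b_{j_i}^2\Bigr)\E\ip{v,v'}^{j_1+\dots+j_m}
\le\Bigl(1+C\sum_{j\ge2d}(D/n)^{j/2}\Bigr)^m\le\exp\{Cm(D/n)^d\}.
\]
Subtracting the constant term and applying the Cauchy--Schwarz inequality proves (i).

(ii) Given estimated labels $\hat\theta_i$ and a permutation $\pi$, put $y_i=t_{\pi(\hat\theta_i)}$. Reject $\mathbb Q_0$ if, for some $\pi$,
\[
\frac1m\sum_iy_i^2\ge\frac12\qquad\text{and}\qquad\min_u\frac1m\sum_i(y_i-\ip{u,X_i})^2\le\frac1{(8d)^2}.
\]
Under $\mathbb Q_1$, take the best permutation and $u=v$. The root mean square of the $y_i$ is at least $1-C\sqrt{\mathcal L}-o_P(1)$, and that of the residuals is at most $C(\sqrt{\mathcal L}+\sigma)+o_P(1)$. For small $c$, the test thus rejects with probability tending to one.

Under $\mathbb Q_0$, the sample second moment matrix converges to $I$ in operator norm. Outside an event of vanishing probability, rejection therefore gives a vector $u$ with $|u|\ge1/2$ such that three quarters of the sample lies in the slabs $\{|\ip{u,x}-t_a|\le1/(4d)\}$, $a=1,\dots,d$. These slabs have total Gaussian measure at most $1/\sqrt{2\pi}<1/2$. Since $m/n\to\infty$, the Vapnik--Chervonenkis uniform law for half-spaces shows that this has probability tending to zero.
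\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.} \textbf{50}.

Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P. K. and Steurer, D. (2024). Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

Anderson, T. W. and Bahadur, R. R. (1962). Classification into two multivariate normal distributions with different covariance matrices. \emph{Ann. Math. Statist.} \textbf{33}.

Bakshi, A., Diakonikolas, I., Hopkins, S. B., Kane, D., Karmalkar, S. and Kothari, P. K. (2020). Outlier-robust clustering of Gaussians and other non-spherical mixtures. \emph{Proc. FOCS}.

Bakshi, A., Kothari, P. K., Rajendran, G., Tulsiani, M. and Vijayaraghavan, A. (2024). Efficient certificates of anti-concentration beyond Gaussians. arXiv:2405.15084.

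Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

Brubaker, S. C. and Vempala, S. (2008). Isotropic PCA and affine-invariant clustering. \emph{Proc. FOCS}. arXiv:0804.3575.

Cabannes, V. and Bach, F. (2024). The Galerkin method beats graph-based approaches for spectral algorithms. \emph{Proc. AISTATS}.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} \textbf{8}.

Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

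Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.} \textbf{52}.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.

Kannan, R., Salmasian, H. and Vempala, S. (2008). The spectral method for general mixture models. \emph{SIAM J. Comput.} \textbf{38}.

Kawamoto, K., Goto, Y. and Tsukuda, K. (2026). On spectral clustering under non-isotropic Gaussian mixture models. arXiv preprint.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}.

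Kothari, P. K., Steinhardt, J. and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. \emph{Proc. STOC}.

L\"offler, M., Zhang, A. Y. and Zhou, H. H. (2021). Optimality of spectral clustering in the Gaussian mixture model. \emph{Ann. Statist.} \textbf{49}.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} \textbf{30}.

Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.} \textbf{71}.

Schiebinger, G., Wainwright, M. J. and Yu, B. (2015). The geometry of kernelized spectral clustering. \emph{Ann. Statist.} \textbf{43}.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12}.

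Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. \emph{Proc. COLT}.

\endgroup
\end{document}
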